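\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ALCV}{\mathrm{ALCV}}
\newcommand{\RLCV}{\mathrm{RLCV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Approximation Thresholds for the Least Core of Influence Games under Unique Games Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an influence cooperative game, a coalition $S\subseteq V$ earns its influence spread $\sigma(S)$ if the spread reaches a threshold $\eta=(1-\delta)\sigma(V)$, and earns nothing otherwise. We determine how well the least-core values of this game can be approximated. Our algorithms use a value oracle for $\sigma$. Our hardness results assume the Unique Games Conjecture, of which a proof was recently announced. As $\delta\to0$, the best polynomial-time ratio for both the absolute and the relative least-core value is
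\[
\frac{3/e+o(1)}{\sqrt{\delta}\,\ln(1/\delta)} .
\]
A semidefinite program attains this ratio and also gives an allocation. The matching hardness rests on an inequality between two-point and three-point Gaussian correlations. For every fixed $\delta\in(0,1)$ we determine the best ratios for both values up to absolute constant factors. For $\eta=0$ we show that the threshold for the absolute value is exactly the limiting integrality gap of our relaxations, and that this number lies between $1.41$ and $5/3$.
\end{abstract}

\section{Introduction}

Suppose that several influential users of a social network sell their reach jointly. Advertisers pay for the expected number of people reached, but only when this number is large enough. The users must divide the income so that no subgroup gains much by leaving. Chen, Shan, Sun and Zhang \cite{CSSZ} modeled this situation as the \emph{influence cooperative game}. They showed that a perfectly stable division exists only when some user has a veto or the spread is additive. In all other cases one wants to know how much instability is unavoidable, and to find a division that comes close to it.

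\textbf{Solution Concepts.}
Let $V$ be the player set and $\sigma$ the influence spread. A coalition $S$ is \emph{successful} if $\sigma(S)\ge\eta$. Its profit is then $\sigma(S)$, and all other coalitions have profit $0$. An \emph{allocation} is a vector $x\ge0$ with $x(V)=\sigma(V)$, where $x(S)=\sum_{i\in S}x_i$.

\begin{definition}
For an allocation $x$, let $\eps(x)$ be the maximum of $\sigma(S)-x(S)$ over successful coalitions. If $\eta>0$, let $r(x)$ be the maximum of $(\sigma(S)-x(S))/\sigma(S)$ over the same coalitions. The \emph{absolute least-core value} is $\ALCV=\min_x\eps(x)$, and the \emph{relative least-core value} is $\RLCV=\min_x r(x)$.
\end{definition}

It is proved in \cite{CSSZ} that RLCV is NP-hard to compute, and approximating it is posed there as an open problem. For ALCV with $\eta=0$, that paper gives a $3$-approximation, and hardness within $1.139$ under the Unique Games Conjecture (UGC). For $\eta>0$ it gives no multiplicative guarantee.

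\textbf{Contributions.}
Write $\eta=(1-\delta)\sigma(V)$ and call $\delta$ the \emph{slack}. As in \cite{CSSZ}, algorithms have a value oracle for $\sigma$, and approximation hardness is proved under UGC. Given the recent proof of UGC in the preprint \cite{OAI}, our lower bounds are plain NP-hardness results. They hold for fixed $\delta$ and for two-layer networks with all probabilities equal to $1$, where no oracle is needed.

\begin{enumerate}
\item Our main result is that the approximation threshold of both ALCV and RLCV is
\[
\frac{3/e+o(1)}{\sqrt\delta\,\ln(1/\delta)}\qquad\text{as }\delta\to0
\]
(Theorems \ref{thm:hard}, \ref{thm:alg} and \ref{thm:rel}). The algorithm also returns an allocation with this guarantee. For allocations the guarantee is optimal up to a constant factor (Theorem~\ref{thm:alloc}).
\item For every fixed $\delta\in(0,1)$, the thresholds of ALCV and RLCV are respectively
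\[
\Theta\Big(\frac1{\sqrt\delta\,\ln(2/\delta)}\Big)\quad\text{and}\quad\Theta\Big(\frac1{(1-\delta)\sqrt\delta\,\ln(2/\delta)}\Big),
\]
with absolute implied constants. For influence games, this answers the open problem on RLCV.
\item For $\eta=0$, the threshold of ALCV is exactly the limiting integrality gap $\rho^*$ of our relaxations, and $1.41<\rho^*\le5/3$ (Theorem~\ref{thm:zero}).
\end{enumerate}

The constant $3/e$ comes from a conflict between two kinds of targets. To build a dissatisfied coalition, we discard some of the players whose vectors have Gaussian projection above a level $\lambda$. Targets with two influencers favor a large $\lambda$, whereas targets with three influencers limit $\lambda^2$ to $\frac23\ln(1/\delta)$. Lemma~\ref{lem:gauss} shows that every rounding function, in every dimension, faces the same conflict.

\textbf{Related Work.}
Schulz and Uhan \cite{SU} reduced the untruncated least-core value to submodular maximization. With the algorithm of \cite{BFNS}, their framework gives any ratio above $2$. To our knowledge this was the best ratio for influence games with $\eta=0$.

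Our algorithms use the hyperplane rounding of \cite{GW}, the high-threshold rounding of \cite{KMS}, and pipage rounding \cite{AS}. Combining hyperplanes with independent choices is familiar from set splitting \cite{AE}. Our reduction follows the long-code method of \cite{KKMO} and Raghavendra's conversion of integrality gaps into hardness \cite{Rag}. The extra requirement here is to defeat every allocation, so a yes-instance needs a family of solutions that covers all players evenly. The use of pairwise independence is due to Austrin and Mossel \cite{AM}.

The closest hardness result is that of Austrin, Khot and Safra \cite{AKS} for independent sets in bounded-degree graphs. We take from it the two-bit test with inverse logarithmic bias. Ghoshal and Lee \cite{GL} study constraint satisfaction with small bias, up to constant factors. The proof of Lemma~\ref{lem:gauss} uses the perturbation of the F\"ollmer drift introduced by Eldan and Lee \cite{EL}. Related comparisons of R\'enyi divergences under convexity assumptions appear in \cite{FMP}.

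\section{Model and Problems}\label{sec:model}

\subsection{Influence Cooperative Games as Hypergraphs}
A social graph contains a set $V$ of $n$ players and a set of targets. The spread $\sigma(S)$ is the expected number of targets activated by $S$ in the independent cascade model. We scale so that $\sigma(V)=1$. Then $\eta=1-\delta$, and allocations are probability vectors. Throughout, $0<\delta\le1$ and $L=\ln(1/\delta)$. All $o(\cdot)$ terms refer to $\delta\to0$ and are uniform over games.

In the live-edge description of the model \cite{KKT}, each target has a random set of players who can reach it. For nonempty $A\subseteq V$, let $w_A$ be the scaled expected number of targets for which this set is $A$. Then $\sum_Aw_A=1$, and we call $A$ a \emph{hyperedge} if $w_A>0$. The spread lost by removing a set $R$ of players is
\[
g(R)=1-\sigma(V\setminus R)=\sum_{A\subseteq R}w_A .
\]
This representation is all that we use about the diffusion. Conversely, weights that are multiples of $1/D$ are realized by a \emph{two-layer game} with $D$ targets: create $Dw_A$ targets for each $A$, and join every member of $A$ to them with probability $1$.

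Call $R$ \emph{removable} if $g(R)\le\delta$, that is, if $V\setminus R$ is successful. Then
\begin{equation}\label{eq:eps}
\eps(x)=\max_{R\text{ removable}}\big(x(R)-g(R)\big),
\end{equation}
and for $\eta>0$,
\begin{equation}\label{eq:rel}
\eps(x)\le r(x)\le\eps(x)/\eta .
\end{equation}

\subsection{Computational Problems}
A \emph{$\rho$-approximation} of ALCV is a number in $[\ALCV,\rho\cdot\ALCV]$. An allocation is \emph{$\rho$-approximate} if $\eps(x)\le\rho\cdot\ALCV$. The definitions for RLCV are analogous. Oracle answers are rational, and their length counts as part of the input size. A fixed $\delta$ is always rational.

Put $\Delta=\sum_{|A|\ge2}w_A$. If $\Delta=0$, the allocation $x_i=w_{\{i\}}$ has $\eps(x)=0$. If some $\{i\}$ is not removable, the same holds for the allocation that gives everything to $i$. These cases are easy to recognize. In the analysis of our algorithms we therefore assume that $\Delta>0$ and that all singletons are removable. Summing $x_i-g(\{i\})$ over $i$ then gives $\ALCV\ge\Delta/n$.

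\subsection{A Semidefinite Relaxation}\label{sec:sdp}
Fix $K\ge3$, and call a hyperedge \emph{short} if it has at most $K$ players. A \emph{solution} describes a fictitious random removable set. It consists of
\begin{itemize}
\item a vector $y\in[0,1]^V$ and a symmetric matrix $Z$ with $Z_{ii}=y_i$ and $Z-yy^{\top}\succeq0$;
\item for each short hyperedge $A$, a distribution $\mu_A$ on subsets of $A$, under which $i$ and $j$ are both present with probability $Z_{ij}$, for all $i,j\in A$ (including $i=j$).
\end{itemize}
Let $z_A$ be the probability of the full set $A$ under $\mu_A$, and let $z_A=0$ if $A$ is not short. We require $c:=\sum_Aw_Az_A\le\delta$. Define
\[
U_K(x)=\max_{\text{solutions}}(x\cdot y-c),\qquad U_K=\min_xU_K(x).
\]
Each removable $R$ gives a solution with $y=\mathbf 1_R$ and $c\le g(R)$. Hence $\eps(x)\le U_K(x)$.

Our algorithm computes $U_K$ and a minimizing allocation. The weights $w_A=\sum_{R\subseteq A}(-1)^{|A\setminus R|}g(R)$ of short hyperedges take $O(n^K)$ queries. The function $U_K(x)$ is convex. It is the value of a bounded semidefinite program that has a strictly feasible point, namely independent choices with $y_i=\delta/2$. Since $U_K\ge\Delta/n$, the ellipsoid method minimizes it to relative error $\gamma$ in time polynomial in the input size and $\log(1/\gamma)$. It remains to bound $U_K/\ALCV$.

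By the minimax theorem, $U_K$ is the maximum of $\min_iy_i-c$ over solutions. Take a maximizer and let $q=\min_iy_i>0$. We \emph{thin} it by keeping each present player $i$ independently with probability $d_i=q/y_i$. This does not increase $c$. It replaces $Z-yy^\top$ by
\[
\mathrm{diag}(d)\,(Z-yy^\top)\,\mathrm{diag}(d)+\mathrm{diag}\big(q(1-d_i)\big)\succeq0 .
\]
We obtain an \emph{optimal uniform solution}, together with unit vectors $u_i\in\R^n$, such that
\begin{equation}\label{eq:unif}
y_i=q,\qquad Z_{ij}=q^2+q(1-q)\langle u_i,u_j\rangle,\qquad U_K=q-c=\sum_{|A|\ge2}w_A(q-z_A).
\end{equation}

\subsection{A Reduction from Unique Games}
A unique game is a bipartite multigraph with a permutation $\pi_{ab}$ of $[N]$ on each edge $(a,b)$. A labeling $\ell$ satisfies the edge if $\pi_{ab}(\ell(b))=\ell(a)$. UGC \cite{Khot} states that for every $\zeta>0$ there are an $N$ and a polynomial-time reduction from 3SAT to such games with the following property. For satisfiable formulas, some labeling satisfies at least a $1-\zeta$ fraction of the edges. For unsatisfiable formulas, every labeling satisfies at most a $\zeta$ fraction.

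A \emph{pattern} $P$ consists of a bias $q\in(0,1)$ and finitely many distributions $\mu_j$ on $\{0,1\}^{k_j}$, with weights $w_j\ge0$ of sum at most $1$. Under each $\mu_j$, every bit equals $1$ with probability $q$. For measurable $f:\R^d\to[0,1]$, let $\E f$ be its Gaussian mean, and put
\[
c(P)=\sum_jw_j\,\mu_j(1,\dots,1),\qquad
\Lambda_P(f)=\sum_jw_j\,\E\prod_{l=1}^{k_j}f(X^j_l).
\]
Here the $X^j_l$ are jointly Gaussian standard vectors in $\R^d$. The cross-covariance of $X^j_l$ and $X^j_{l'}$ is $I$ times the correlation of bits $l$ and $l'$ under $\mu_j$. All our lower bounds use the next lemma, which is proved in Appendix~\ref{app:red}.

\begin{lemma}\label{lem:red}
Assume UGC. Let $P$ be a pattern, and let $\alpha,\beta\ge0$ satisfy $\E f\le\alpha+\beta\Lambda_P(f)$ for all $d$ and $f$. For every $\gamma>0$ there is a polynomial-time reduction from 3SAT to two-layer games with these properties.
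\begin{itemize}
\item If the formula is satisfiable, there is a random set $R$ such that $\Pr[i\in R]\ge q-\gamma$ for every player $i$, and $g(R)\le c(P)+\gamma$ always.
\item Otherwise, there is an allocation $x$ such that $x(R)\le\alpha+\beta g(R)+\gamma$ for all $R\subseteq V$.
\end{itemize}
\end{lemma}

One pattern is used twice. For $k\ge3$, let $\nu_k$ output the all-zero vector with probability $1/(k-1)^2$, and otherwise a uniformly random vector in $\{0,1\}^k$ with exactly one zero. A given bit is zero with probability $1/(k-1)$, and two given bits are zero with probability $1/(k-1)^2$. So the bits are pairwise independent, and the pattern consisting of $\nu_k$ with weight $1$ has
\begin{equation}\label{eq:nu}
q=1-\tfrac1{k-1},\qquad c(P)=0,\qquad\Lambda_P(f)=(\E f)^k .
\end{equation}

\section{Computing Absolute Least-Core Value}\label{sec:alcv}

\subsection{Hardness of ALCV}

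\begin{theorem}\label{thm:hard}
Assume UGC. For every sufficiently small fixed $\delta$, it is NP-hard to distinguish two-layer games of slack $\delta$ with $\ALCV\ge(3-o(1))/L$ from those with $\ALCV\le(e+o(1))\sqrt\delta$. Hence ALCV is NP-hard to approximate within $(3/e-o(1))/(L\sqrt\delta)$.
\end{theorem}

The main step is the following inequality. It says that a function which avoids negatively correlated pairs must be heavy on positively correlated triples.

\begin{lemma}\label{lem:gauss}
Let $0<q<1/4$, and let $f:\R^d\to[0,1]$ have Gaussian mean $p>0$. Let $\Lambda_2=\E f(X)f(Y)$ for standard Gaussian vectors with correlation $-q/(1-q)$. Let $\Lambda_3=\E f(X_1)f(X_2)f(X_3)$ for standard Gaussian vectors with pairwise correlation $s=(1/2-q)/(1-q)$. Then
\[
\frac{\Lambda_2}{p^2}\ \ge\ \Big(\frac{\Lambda_3}{p^3}\Big)^{-\frac{4q}{3(1-4q)}} .
\]
\end{lemma}

\begin{proof}
By dominated convergence we may assume $\inf f>0$. With $\xi$ standard Gaussian, put
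\[
h(z)=\frac1p\,\E f\big(\sqrt s\,z+\sqrt{1-s}\,\xi\big),\qquad H=\E[h\ln h],\qquad\theta=\frac{2q}{1-2q}<1 .
\]
The function $h$ is smooth, is bounded away from $0$ and $\infty$, and has bounded derivatives. We have $\E h=1$ and $\E h^3=\Lambda_3/p^3$. Since $s\theta=q/(1-q)$, we also have $\Lambda_2/p^2=\E h(X')h(Y')$, where $X',Y'$ have correlation $-\theta$.

\emph{Pairs.} Reverse hypercontractivity \cite{Bor,MORSS} states that $\E h_1(X)h_2(Y)\ge\|h_1\|_{1-\theta}\|h_2\|_{1-\theta}$ for nonnegative $h_1,h_2$ and $\theta$-correlated Gaussian vectors. We apply it to $h$ and $z\mapsto h(-z)$. Jensen's inequality for the probability density $h$ gives $\E[h\cdot h^{-\theta}]\ge e^{-\theta H}$. Therefore
\begin{equation}\label{eq:pairs}
\Lambda_2/p^2\ge\exp\Big(-\frac{2\theta H}{1-\theta}\Big)=\exp\Big(-\frac{4qH}{1-4q}\Big).
\end{equation}

\emph{Triples.} It now suffices to prove $\ln\E h^3\ge3H$. (Jensen's inequality alone gives only $2H$.) Writing $h$ as an integral against the Gaussian kernel shows that $\ln h(z)+\frac{s}{2(1-s)}|z|^2$ is the logarithm of a Laplace transform, and hence convex. As $s\le1/2$, we get $\nabla^2\ln h\succeq-I$.

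Let $(B_t)_{t\le1}$ be a Brownian motion in $\R^d$. We use two known facts.
\begin{itemize}
\item The F\"ollmer drift of $h$ (see \cite{Leh} and \cite[Section 2.2]{EL}) is a bounded adapted martingale $(v_t)$ with the following properties. If $D=\int_0^1v_t\,dt$, then $W=B_1+D$ has density $h$ with respect to the Gaussian measure, $v_1=\nabla\ln h(W)$, and $\E\int_0^1|v_t|^2dt=2H$.
\item For bounded $F$ and bounded adapted $(a_t)$, the Bou\'e--Dupuis formula \cite{BD} gives $\ln\E e^{F(B_1)}\ge\E\big[F(B_1+\int_0^1a_t\,dt)-\frac12\int_0^1|a_t|^2dt\big]$.
\end{itemize}
The martingale property gives $\E\langle v_1,D\rangle=2H$, and Cauchy--Schwarz gives $\E|D|^2\le2H$. By the Hessian bound,
\[
\E\ln h(W+D/2)\ \ge\ \E\Big[\ln h(W)+\tfrac12\langle v_1,D\rangle-\tfrac18|D|^2\Big]\ \ge\ \tfrac74H .
\]
Taking $F=3\ln h$ and $a_t=\frac32v_t$, we obtain $\ln\E h^3\ge\frac{21}4H-\frac94H=3H$. Together with \eqref{eq:pairs}, this proves the lemma.
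\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $q=3/L$. Our pattern $P$ has two distributions. The first has weight $1-1/L$. It outputs $10$ and $01$ with probability $q$ each, and $00$ otherwise. The second has weight $1/L$. It outputs $110$, $101$ and $011$ with probability $q/2$ each, and $000$ otherwise. Thus $c(P)=0$. The correlations are those of Lemma~\ref{lem:gauss}, so $\Lambda_P=(1-1/L)\Lambda_2+\Lambda_3/L$.

Suppose that $p=\E f\ge\sqrt\delta$. If $\Lambda_3\ge Lp^2$, then $\Lambda_P(f)\ge p^2$. Otherwise $\Lambda_3/p^3\le Le^{L/2}$, and Lemma~\ref{lem:gauss} gives
\[
\Lambda_2\ge p^2\exp\Big(-\frac{4(L/2+\ln L)}{L-12}\Big)=e^{-2-o(1)}p^2 .
\]
In both cases $p\le C\sqrt{\Lambda_P(f)}$, for some $C=e+o(1)\ge2$ that depends only on $\delta$. Consequently every $f$ satisfies
\[
\E f\le\max\Big\{\sqrt\delta,\ C\sqrt{\Lambda_P(f)}\Big\}\le\frac{C\sqrt\delta}2+\frac{C}{2\sqrt\delta}\,\Lambda_P(f).
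\]
Apply Lemma~\ref{lem:red} with $\gamma=\delta$. In the satisfiable case the random set $R$ is always removable, so every allocation has $\eps(x)\ge\E[x(R)-g(R)]\ge3/L-2\delta$. In the unsatisfiable case, some allocation has $x(R)\le C\sqrt\delta+\delta$ for all removable $R$.
\end{proof}

Hardness of the value does not by itself rule out finding a good allocation, since $\eps(x)$ may be hard to evaluate. We use Selman's selection argument \cite{Sel}.

\begin{theorem}\label{thm:alloc}
Assume UGC and $\mathrm P\ne\mathrm{NP}$. For every sufficiently small fixed $\delta$, no polynomial-time algorithm finds a $1/(3L\sqrt\delta)$-approximate allocation, for either ALCV or RLCV, in two-layer games of slack $\delta$.
\end{theorem}

\begin{proof}
Given two formulas, apply the preceding reduction to each, with $2\delta$ in place of $\delta$. Duplicate targets so that the two games have equally many, and take their disjoint union with slack $\delta$. Its loss function is the average of the two loss functions.

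Suppose that exactly one formula is satisfiable. An allocation supported on the unsatisfiable side shows that $\ALCV\le(e+o(1))\sqrt{2\delta}$. Any allocation that pays at least $1/2$ to the satisfiable side has $\eps(x)\ge(3/2-o(1))/L$. By \eqref{eq:rel}, the same estimates hold for RLCV and $r(x)$. Since $3/(2\sqrt2e)>1/3$, the algorithm must pay less than $1/2$ to the satisfiable side.

To solve 3SAT, substitute the two values of a variable, keep a formula whose side is paid at most $1/2$, and repeat. Each step preserves satisfiability.
\end{proof}

\begin{remark}
Theorem 6 of \cite{CSSZ} includes an additive guarantee of about $\sigma(V)-\eta=\delta$ for ALCV. The gap in Theorem~\ref{thm:hard} is much larger than $\delta$, so under UGC this guarantee would imply $\mathrm P=\mathrm{NP}$. The dynamic program behind it (their Lemma 4) gives each player a marginal value that does not depend on the subset chosen so far, which is valid only for additive $\sigma$. Their other bound, $\max\{3\,\ALCV,\eta\}$, is not affected.
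\end{remark}

\subsection{Approximating ALCV}

\begin{theorem}\label{thm:alg}
Every influence game with $\Delta>0$ and no veto player satisfies
\[
\frac{U_3}{\ALCV}\le\frac8{\sqrt\delta},\qquad\text{and, as $\delta\to0$,}\qquad\frac{U_3}{\ALCV}\le\frac{3/e+o(1)}{L\sqrt\delta}.
\]
Hence, given a value oracle, a deterministic polynomial-time algorithm finds a value and an allocation with these ratios, up to an arbitrarily small relative error, in every influence game with $\delta>0$.
\end{theorem}

We derive the theorem from four lemmas, whose proofs are in Appendix~\ref{app:alg}. Fix an optimal uniform solution for $K=3$, and let $q$ be its marginal. Let $G(y)=\sum_Aw_A\prod_{i\in A}y_i$. The first lemma converts fractional points into removable sets.

\begin{lemma}\label{lem:pipage}
If $x$ is an allocation, $y\in[0,1]^V$ and $G(y)\le\delta$, then
\[
x\cdot y-G(y)\le\eps(x)+\min\Big\{\eps(x),\ \max_{i:y_i>0}x_i\Big\}.
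\]
\end{lemma}

\begin{lemma}\label{lem:small}
$U_3\le8\max\{1,q/\sqrt\delta\}\cdot\ALCV$.
\end{lemma}

Lemma~\ref{lem:pipage} can lose the payment of one player, which would spoil the leading constant. The next lemma is used to show that highly paid players receive little in total.

\begin{lemma}\label{lem:ramsey}
Fix a positive integer $t$, and let $\delta$ be small enough in terms of $t$. If $q\ge1/(8L)$, then every set of at least $\delta^{-0.4}$ players contains a removable set of size $t$.
\end{lemma}

\begin{lemma}\label{lem:large}
If $q\ge1/(8L)$, then $\ALCV\ge(e/3-o(1))\,qL\sqrt\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The first bound follows from Lemma~\ref{lem:small}. If $q<1/(8L)$, the same lemma bounds the ratio by $\max\{8,1/(L\sqrt\delta)\}$, which suffices because $3/e>1$. If $q\ge1/(8L)$, combine Lemma~\ref{lem:large} with $U_3\le q$. The algorithm is that of Section~\ref{sec:sdp}.
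\end{proof}

When $\delta$ is bounded away from $0$, the ratio $8/\sqrt\delta$ is a constant. So Theorems \ref{thm:hard} and \ref{thm:alg} show that, under UGC, the threshold of ALCV is $\Theta(1/(\sqrt\delta\ln(2/\delta)))$ for all fixed $\delta\in(0,1]$.

\section{Computing Relative Least-Core Value}

For $\eta=0$, RLCV can be computed exactly \cite{CSSZ}. In contrast, the best ratio grows without bound as $\eta$ tends to $0$ through positive values.

\begin{theorem}\label{thm:rel}
Let $0<\eta=1-\delta<1$. Given a value oracle, a value and an allocation for RLCV can be found in polynomial time with ratio
\[
O\Big(\frac1{\eta\sqrt\delta\,\ln(2/\delta)}\Big),\qquad\text{and with ratio }\ \frac{3/e+o(1)}{L\sqrt\delta}\ \text{ as }\delta\to0 .
\]
Assume UGC and $\mathrm P\neq\mathrm{NP}$. Then, for approximating the value, the first ratio is optimal up to an absolute constant factor for every fixed $\delta$, and the constant $3/e$ in the second is optimal.
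\end{theorem}

\begin{proof}
By \eqref{eq:rel}, dividing a $\rho$-approximation of ALCV by $\eta$ gives a $(\rho/\eta)$-approximation of RLCV. Likewise, a $\rho$-approximate allocation for ALCV is $(\rho/\eta)$-approximate for RLCV. So Theorem~\ref{thm:alg} gives both upper bounds. Theorem~\ref{thm:hard} and \eqref{eq:rel} give the lower bounds for small $\delta$. It remains to prove a gap of order $1/\eta$ for $\eta\le1/8$.

Choose $k$ with $1/(k-1)\le\eta/4$, and let $\gamma=2^{-k-3}\le\eta/4$. The pattern \eqref{eq:nu} satisfies $\E f\le\frac12+2^k\Lambda_P(f)$. Let $V_0$ and $g_0$ be the players and the loss function given by Lemma~\ref{lem:red}. Add a player $i^*$ with private targets. After duplicating targets, we may arrange that the old ones form a fraction $m=\eta/(1-\gamma)$ of all targets. A coalition $S\subseteq V_0$ is now successful if and only if $g_0(V_0\setminus S)\le\gamma$.

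In the satisfiable case, $V_0\setminus R$ is a random successful coalition that contains each player with probability at most $\eta/2$. Every allocation therefore pays at most $\eta/2$ to some successful coalition, and $\RLCV\ge1/2$.

In the unsatisfiable case, there is an allocation $x$ on $V_0$ with $x(R)\le\frac12+\frac18+\gamma\le\frac23$ whenever $g_0(R)\le\gamma$. Pay $3mx$ to $V_0$ and $1-3m$ to $i^*$. A successful $S\subseteq V_0$ receives at least $m\ge\sigma(S)$. A coalition containing $i^*$ receives at least $1-3m$. Hence $\RLCV\le3m\le4\eta$, and the gap is at least $1/(8\eta)$.
\end{proof}

\section{Computing Absolute Least-Core Value without Truncation}\label{sec:zero}

In this section $\eta=0$, so every set is removable. If a random set $R$ contains each player with the same probability $p$, then averaging in \eqref{eq:eps} gives
\begin{equation}\label{eq:gain}
\ALCV\ \ge\ p-\E g(R)=\sum_{|A|\ge2}w_A\big(p-\Pr[A\subseteq R]\big).
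\end{equation}
Let $\rho_K$ be the supremum of $U_K/\ALCV$ over games with $\eta=0$ and $\Delta>0$. It is finite and nonincreasing in $K$. Put $\rho^*=\lim_{K\to\infty}\rho_K$.

\begin{theorem}\label{thm:zero}
Let $\eta=0$. For every $\rho>\rho^*$, a polynomial-time algorithm with a value oracle finds a $\rho$-approximation of ALCV and a $\rho$-approximate allocation. Under UGC, approximating ALCV within any $\rho<\rho^*$ is NP-hard, even for two-layer games. Moreover,
\[
1.41<\tfrac89\cdot4^{1/3}\le\rho^*\le\tfrac53 .
\]
\end{theorem}

\begin{proof}
The algorithm computes $U_K$ for a constant $K$ with $\rho_K<\rho$.

For hardness, fix a small $\gamma>0$ and a $K$ with $(1-\gamma)^K\le\gamma$. Fix a game with $U_K\ge(\rho^*-\gamma)\ALCV$, and put $\eps_0=\ALCV/\Delta$. A uniformly random $R$ in \eqref{eq:gain} shows that $\eps_0\ge1/4$. Take an optimal uniform solution, and if $q=1$, thin it to $q=1-\gamma$. Let $P$ consist of the distributions $\mu_A$ of the short hyperedges with $|A|\ge2$, with weights $w_A/\Delta$. By \eqref{eq:unif},
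\[
q-c(P)\ge U_K/\Delta-\gamma\ge(\rho^*-\gamma)\eps_0-\gamma .
\]
Given $f:\R^d\to[0,1]$, draw a $d\times n$ matrix $\Xi$ of independent standard Gaussians. Then put each player $i$ in $R$ independently with probability $(1-\gamma)f(\Xi u_i)$. All marginals equal $(1-\gamma)\E f$, and a hyperedge that is not short lies in $R$ with probability at most $\gamma$. So \eqref{eq:gain} gives $\E f\le\eps_0+2\gamma+\Lambda_P(f)$.

Lemma~\ref{lem:red} now produces games whose absolute least-core value is at least $(\rho^*-\gamma)\eps_0-3\gamma$ in the satisfiable case, and at most $\eps_0+3\gamma$ otherwise. Since $\eps_0\ge1/4$, the gap tends to $\rho^*$ as $\gamma\to0$. The numerical bounds are proved in Appendix~\ref{app:zero}.
\end{proof}

\section{Conclusion and future work}
Under UGC, one family of semidefinite programs is optimal for the least-core values of influence games. It is exactly optimal for ALCV without truncation, asymptotically optimal for both values at high thresholds, and optimal up to a constant factor in between. We do not know the numerical value of $\rho^*$, or the exact threshold at a given $\delta\in(0,1)$. The best leading constant for finding an allocation also remains open. Our results place it between $1/3$ and $3/e$.

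\appendix
\section{Appendix of Section \ref{sec:model}}\label{app:red}

Give $\{0,1\}^d$ the $q$-biased product measure. Let $T$ be the operator that resamples each bit independently with probability $\tau$, and let $\mathrm{Inf}_i(f)=\E\,\mathrm{Var}_{\omega_i}f$. Influences are convex in $f$. If $F$ takes values in $[0,1]$, its Fourier expansion gives $\sum_i\mathrm{Inf}_i(TF)\le\max_jj(1-\tau)^{2j}\le1/\tau$. We use the following case of the invariance principle \cite{Mos}, in its form for Lipschitz test functions \cite[Section 3]{IM}.

\medskip\noindent\textbf{Invariance principle.}
\emph{Let $\mu$ be a distribution on $\{0,1\}^k$ with all marginals $q\in(0,1)$, let $\Psi:\R^k\to\R$ be Lipschitz, and let $\tau\in(0,1)$. There is a $\kappa>0$, independent of $d$, with the following property. Let $F:\{0,1\}^d\to[0,1]$, and suppose that all influences of $f=TF$ are at most $\kappa$. Write $f$ as a multilinear polynomial $Q$ in the variables $(\omega_i-q)/\sqrt{q(1-q)}$. Then
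\[
\big|\E\Psi(f(\omega^1),\dots,f(\omega^k))-\E\Psi(Q(X_1),\dots,Q(X_k))\big|\le\tau ,
\]
where $(\omega^1,\dots,\omega^k)\sim\mu^{\otimes d}$ and the $X_l$ are standard Gaussian vectors with the correlations of $\mu$.}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Let $k=\max_jk_j$, and let $0<\tau<1-q$ be small. Let $\chi(t)$ be the point of $[0,1]$ nearest to $t$. Choose one $\kappa\le1$ that works for $\Psi=\prod_l\chi(t_l)$ with each $\mu_j$, and for $\Psi=\chi$ with a single bit. Choose $M$ so that a $\mathrm{Bin}(M,q)$ variable is below $(q-\tau)M$ with probability at most $\tau$. Finally, take a unique game with $\zeta=\kappa^2\tau^2/4$ and no isolated vertices.

\emph{Construction.} The players are the pairs $(b,\omega)$, where $b$ is a right vertex and $\omega\in\{0,1\}^{[N]\times[M]}$. Let $x$ be the distribution on players in which $b$ is the endpoint of a random edge and $\omega$ is $q$-biased. For a permutation $\pi$, write $(\omega\circ\pi)_{i,m}=\omega_{\pi(i),m}$.

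The hyperedge weights are the probabilities in the following experiment. With probability $1-\sum_jw_j$, output $V$. Otherwise proceed as follows, using index $j$ with overall probability $w_j$.
\begin{enumerate}
\item Choose the left endpoint $a$ of a random edge, and $k_j$ independent random edges $(a,b_l)$ at $a$.
\item Draw $(\omega^1,\dots,\omega^{k_j})\sim\mu_j^{\otimes NM}$. Resample each bit independently with probability $\tau$, obtaining $\tilde\omega^1,\dots,\tilde\omega^{k_j}$.
\item Output $\{(b_l,\tilde\omega^l\circ\pi_{ab_l}):l\le k_j\}$.
\end{enumerate}
Each member listed in step 3 has distribution $x$. There are polynomially many hyperedges. We can therefore round their weights to multiples of $1/D$, for a polynomially large $D$, while changing every $g(R)$ by at most $\tau$. This gives a two-layer game of polynomial size. We analyze the weights before rounding.

\emph{Satisfiable case.} Let $\ell$ satisfy a $1-\zeta$ fraction of the edges. Let $Y$ be the set of players $(b,\omega)$ with $\sum_m\omega_{\ell(b),m}<(q-\tau)M$, so that $x(Y)\le\tau$. For $m\in[M]$, put
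\[
R_m=Y\cup\{(b,\omega):\omega_{\ell(b),m}=1\}.
\]
For a uniformly random $m$, every player belongs to $R_m$ with probability at least $q-\tau$.

Now fix $m$. We have $R_m\ne V$, because $x(R_m)\le q+\tau<1$. Except with probability $k(\zeta+2\tau)$, all chosen edges are satisfied, no member listed in step 3 is in $Y$, and no bit at coordinate $(\ell(a),m)$ is resampled. In that event the hyperedge lies in $R_m$ only if the tuple drawn at this coordinate is all ones. Thus $g(R_m)\le c(P)+3k\tau$.

\emph{Unsatisfiable case.} Fix $R$. Let $F_b$ be the indicator of $\{\omega:(b,\omega)\in R\}$, and let $f_a(\omega)=\E_b\,(TF_b)(\omega\circ\pi_{ab})$, where the average is over the edges at $a$. Then
\[
x(R)=\E_a\E f_a,\qquad g(R)\ge\E_a\,g_a,\qquad\text{where }\ g_a=\sum_jw_j\,\E_{\mu_j^{\otimes NM}}\prod_lf_a(\omega^l).
\]
Call $a$ \emph{influential} if $\mathrm{Inf}_{(i,m)}(f_a)>\kappa$ for some $(i,m)$, and give it such a label $i$. By convexity, at least a $\kappa/2$ fraction of its edges have $\mathrm{Inf}_{(\pi_{ab}^{-1}(i),m)}(TF_b)\ge\kappa/2$. Each $TF_b$ has at most $2/(\kappa\tau)$ coordinates of influence at least $\kappa/2$. Label $b$ by the first component of a random such coordinate, if there is one. The expected fraction of satisfied edges is at least $\Pr[a\text{ influential}]\cdot\kappa^2\tau/4$. So $a$ is influential with probability at most $\tau$.

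If $a$ is not influential, let $Q$ be the polynomial of $f_a$, and put $\tilde f=\chi\circ Q$. The operator $T$ commutes with permutations and averaging, so the invariance principle applies to $f_a$. It gives
\[
\E f_a\le\E\tilde f+\tau\le\alpha+\beta\Lambda_P(\tilde f)+\tau\le\alpha+\beta g_a+(1+\beta)\tau .
\]
Averaging over $a$ gives $x(R)\le\alpha+\beta g(R)+(2+\beta)\tau$. The lemma follows by taking $\tau$ small in terms of $\gamma$, $\beta$ and $k$.
\end{proof}

\section{Appendix of Section \ref{sec:alcv}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:pipage}]
Suppose that $y_i$ and $y_j$ are both fractional. Move them along the direction $(x_j,-x_i)$, or along $(1,-1)$ if $x_i=x_j=0$. This preserves $x\cdot y$. The function $G$ is concave on this line, because it is multilinear and $\partial_i\partial_jG\ge0$. So we can move to an endpoint of the segment in $[0,1]^V$ without increasing $G$. This makes one more coordinate integral and does not enlarge the support.

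Repeating the step, we reach $y'=\mathbf 1_R+t\mathbf 1_{\{i\}}$, where either $t=0$, or $0<t<1$, $i\notin R$ and $y_i>0$. Since $g(R)+t\,g(\{i\})\le G(y')\le\delta$, the set $R$ is removable, and
\[
x\cdot y-G(y)\le\big(x(R)-g(R)\big)+t\big(x_i-g(\{i\})\big).
\]
The first term is at most $\eps(x)$. The second is at most $tx_i$. It is also at most $\eps(x)$, because $\{i\}$ is removable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
The singleton hyperedges have total weight $1-\Delta$, so $q(1-\Delta)\le c\le\delta$ and $U_3\le q\Delta$. Let $p=\frac12\min\{q,\sqrt\delta\}$. Then $G(p\mathbf 1)\le p(1-\Delta)+p^2\Delta\le\delta$. Lemma~\ref{lem:pipage} gives
\[
2\,\ALCV\ge p(1-p)\Delta\ge\tfrac14\min\{q,\sqrt\delta\}\,\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ramsey}]
Say that two players \emph{conflict} if $Z_{ij}<q^2/2$. By \eqref{eq:unif}, this implies $\langle u_i,u_j\rangle\le-q/2$. If $m$ players conflict pairwise, then $0\le|\sum u_i|^2\le m-m(m-1)q/2$, so $m\le1+16L$. By the Erd\H{o}s--Szekeres bound on Ramsey numbers, any $M=\lceil16L+2\rceil^t$ players include $t$ players with no conflict among them.

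Let $Q$ be a uniformly random $M$-subset of the given set. For small $\delta$ we have $M\delta^{0.4}\le\delta^{0.35}$, and hence $\Pr[A\subseteq Q]\le\delta^{0.35|A|}$. Therefore
\[
\E\Big[\sum_{A\subseteq Q,\,|A|\ge3}w_A+\frac2{q^2}\sum_{A\subseteq Q,\,|A|\le2}w_Az_A\Big]\le\delta^{1.05}+128L^2\delta^{1.35}\le\delta .
\]
Fix a $Q$ for which the bracket is at most $\delta$, and a conflict-free $R\subseteq Q$ of size $t$. Every hyperedge $A\subseteq R$ with $|A|\le2$ has $z_A\ge q^2/2$. So $g(R)$ is at most the bracket.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Fix $\gamma\in(0,1/10)$, and let $\delta$ be small in terms of $\gamma$. Put
\[
v=(1-\gamma)^2qL/3,\qquad p=ev\sqrt\delta=\delta^{1/2+o(1)} .
\]
Let $x$ be an optimal allocation, and let $\eps=\eps(x)$. Since $\gamma$ is arbitrary, it suffices to show $\eps\ge(1-5\gamma)p$. We may assume $\eps<p$.

\emph{Step 1: highly paid players.} Singletons are removable, so $x_i\le\eps+\delta\le2p$ for all $i$. Let $B=\{i:x_i>\gamma p\}$. If $x(B)\ge\gamma$, then $|B|\ge\gamma/(2p)\ge\delta^{-0.4}$. Lemma~\ref{lem:ramsey} then gives a removable set of $\lceil2/\gamma\rceil$ players of $B$, and so $\eps\ge2p-\delta\ge p$. This is a contradiction. Hence $x(B)<\gamma$.

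\emph{Step 2: a random fractional point.} Let $\bar\Phi$ be the standard Gaussian tail function, and set
\[
\lambda=\sqrt{\tfrac23(1-\gamma)L},\qquad m=\bar\Phi(\lambda)=\delta^{(1-\gamma)/3+o(1)},\qquad h=\frac p{\gamma m}=\delta^{1/6+\gamma/3+o(1)}\le1 .
\]
Draw a standard Gaussian vector $\xi$, and let $X_i=\langle\xi,u_i\rangle$. Put $y_i=h$ if $i\notin B$ and $X_i\ge\lambda$, and put $y_i=0$ otherwise. Then
\begin{equation}\label{eq:mass}
\E[x\cdot y]\ge(1-\gamma)p/\gamma .
\end{equation}
Write $G=G_1+G_2$, where $G_1$ collects the singleton hyperedges. Their total weight is at most $\delta/q$, so $G_1(y)\le h\delta/q\le\gamma\delta$ always. For the other hyperedges we bound $\E\prod_{i\in A}y_i$ in four cases.

(i) $|A|\in\{2,3\}$ and $z_A>\gamma q^2$. These hyperedges have total weight at most $\delta/(\gamma q^2)$, and each product is at most $h$. Together they contribute $o(\delta)$ to $\E G_2(y)$.

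(ii) $A=\{i,j\}$ and $z_A\le\gamma q^2$. By \eqref{eq:unif}, $\langle u_i,u_j\rangle=-\theta$ with $\theta\ge(1-\gamma)q$. Given any value $X_i\ge\lambda$, the probability that $X_j\ge\lambda$ is at most $\bar\Phi(\lambda+\theta\lambda)\le me^{-\theta\lambda^2}\le me^{-2v}$. Since $ev\le e^v$,
\[
\E[y_iy_j]\le(p/\gamma)^2e^{-2v}\le\delta/\gamma^2 .
\]

(iii) $|A|=3$ and $z_A\le\gamma q^2$. For $J\in\{0,1,2,3\}$ we have $\binom J2\le\frac J2+\frac32\mathbf 1[J=3]$. Taking $J$ to be the size of a set drawn from $\mu_A$, we see that the three pairs in $A$ satisfy $\sum Z_{ij}\le\frac32(q+q^2)$. By \eqref{eq:unif}, their inner products sum to at most $3/2$. Thus $\sum_{i\in A}X_i$ has variance at most $6$, and it reaches $3\lambda$ with probability at most $e^{-3\lambda^2/4}=\delta^{(1-\gamma)/2}$. The expected product is at most $h^3\delta^{(1-\gamma)/2}=\delta^{1+\gamma/2+o(1)}$.

(iv) $|A|\ge4$. The expected product is at most $h^4m=\delta^{1+\gamma+o(1)}$.

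As the weights sum to $1$, we conclude that $\E G_2(y)\le(1+o(1))\delta/\gamma^2$.

\emph{Step 3: scaling.} Let $s=1+\sqrt{G_2(y)/((1-\gamma)\delta)}$. Every monomial of $G_2$ has degree at least two, so
\[
G(y/s)\le\gamma\delta+G_2(y)/s^2\le\delta .
\]
The support of $y$ avoids $B$. Lemma~\ref{lem:pipage}, applied to $y/s$, therefore gives $x\cdot y\le s(\eps+\delta+\gamma p)$ for every outcome. By Jensen's inequality,
\[
\E s\le1+\frac{1+o(1)}{\gamma\sqrt{1-\gamma}}\le\frac{1+2\gamma}\gamma .
\]
With \eqref{eq:mass}, this gives $\eps+\delta+\gamma p\ge\frac{1-\gamma}{1+2\gamma}\,p\ge(1-3\gamma)p$. Since $\delta\le\gamma p$, we obtain $\eps\ge(1-5\gamma)p$.
\end{proof}

\section{Appendix of Section \ref{sec:zero}}\label{app:zero}

\begin{proof}[Proof that $\rho^*\ge\frac89\cdot4^{1/3}$]
Give equal weight to all $4$-subsets of $V$. The solution with $q=2/3$, orthonormal vectors $u_i$ and $\mu_A=\nu_4$ shows that $U_K\ge2/3$ for every $K$. The uniform allocation has $\eps(x)=\max_j\big(j/n-\binom j4/\binom n4\big)$. As $n\to\infty$, this tends to $\max_p(p-p^4)=\frac34\cdot4^{-1/3}$.
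\end{proof}

\begin{proof}[Proof that $\rho^*\le5/3$]
Take an optimal uniform solution for $K=10$, and put $s=1-q$. Consider a hyperedge $A$ of size $k\ge2$, and let $v=q-z_A$. For a random set $R$ with equal marginals $p$, call $p-\Pr[A\subseteq R]$ the \emph{gain} of $A$. By \eqref{eq:unif} and \eqref{eq:gain}, it suffices to find one such $R$ under which every hyperedge gains at least $0.6v$.

We always have $v\le q$. If $A$ is short, the union bound gives $v\le\sum_{j\in A\setminus\{i\}}(q-Z_{ij})$ for each $i\in A$, and each term is at most $s$. Using this directly, and also averaging it over $i$, we get
\[
v\le\min\{q,(k-1)s\}\le1-\frac1k,\qquad v\le\frac{2qs}k\sum_{\{i,j\}\subseteq A}\big(1-\langle u_i,u_j\rangle\big).
\]

\emph{Independent rounding} includes each player with probability $5/8$. Its gain is $I_k=5/8-(5/8)^k$. We have $I_2=15/64$ and $I_3=195/512$. For $k\ge4$ we have $(5/8)^{k-1}\le1/k$, so $I_k\ge\frac58(1-1/k)$. For $k\ge11$ we have $I_k\ge0.619$.

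\emph{Hyperplane rounding} takes $R=\{i:\langle\xi,u_i\rangle\ge0\}$ for a Gaussian vector $\xi$. Its gain is half the probability that $A$ is split. A pair is separated with probability at least $0.878(1-\langle u_i,u_j\rangle)/2$ \cite{GW}, and a split separates at most $\lfloor k^2/4\rfloor$ pairs. So if $A$ is short and $s>0$, the gain is at least
\[
\frac{0.878\,k}{8\lfloor k^2/4\rfloor\,qs}\,v\ \ge\ \frac{1.756}k\,v .
\]

If $q>11/16$, use independent rounding. For $k=2$ and $k=3$ we have $v\le5/16$ and $v\le5/8$ respectively, so $I_k\ge0.6v$. For $4\le k\le10$ we have $I_k\ge\frac58v$, and for $k\ge11$ we have $I_k\ge0.619v$.

If $q\le11/16$, use independent rounding with probability $2/3$ and hyperplane rounding with probability $1/3$. The gain is then at least $v$ times the following factor:
\begin{align*}
k=2:&\quad\tfrac23\cdot\tfrac{15}{32}+\tfrac{0.878}3>0.6,\\
k=3:&\quad\tfrac{0.253}q+\tfrac{0.054}{qs}=\tfrac{0.307}q+\tfrac{0.054}s\ge\big(\sqrt{0.307}+\sqrt{0.054}\big)^2>0.6,\\
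4\le k\le10:&\quad\tfrac{20}{33}\big(1-\tfrac1k\big)+\tfrac{0.585}k\ge\tfrac{20}{33}\cdot\tfrac34+\tfrac{0.585}4>0.6,\\
k\ge11:&\quad\tfrac{32}{33}\cdot0.619>0.6 .
\end{align*}
Hence $\rho^*\le\rho_{10}\le5/3$.
\end{proof}

\end{document}
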